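# Sharp Memory–Utility Trade-offs for Online Worker Scheduling with Unknown Quality and Logarithmic Profit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowdsourcing model of Wang et al., profit is logarithmic in a worker's random quality, and the platform learns the mean quality of each worker. We determine how close to optimal any scheduler can be if it keeps M bits between time slots. We assume a fixed number m of workers, bounded parameters, i.i.d. slots, and unrestricted computation within a slot. The best worst-case gap in long-term utility is $e^{-\Lambda}$ up to factors polynomial in M, where $\Lambda=\sqrt{2aM\ln2/m}$ and a is an explicit ratio of elliptic integrals. For $0<\gamma\le1/2$, regret $T^{1-\gamma}\ln^5T$ requires $(1+o(1))\gamma^2\ln^2T/(2a\ln2)$ bits per worker, and a Lyapunov scheduler attains this. The lower bound already holds for unit-capacity workers who receive batches of identical tasks under slack budgets. On that subclass, knowing the task distribution improves the optimal gap to $e^{-\sqrt3\Lambda}$ for the worst distribution and to $e^{-2\Lambda}$ for uniform task parameters, again up to polynomial factors.

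CCS Concepts: • **Networks** → **Network algorithms**; • **Theory of computation** → **Online learning algorithms**

Additional Key Words and Phrases: Mobile crowdsourcing, unknown quality, space lower bounds, Zolotarev numbers

## 1 Introduction

A mobile crowdsourcing platform must learn about its workers while it employs them. Wang et al. [1] study this problem under long-term budgets and short-term resource caps. Their scheduler combines virtual queues with an Upper Confidence Bound (UCB) index. For each worker it stores a mean quality, a resource count, and a queue length. We ask how far any scheduler with such a small record can be improved.

The question arises from their profit function. A worker of quality q who spends R units on a task earns the platform $\alpha\ln(1+\beta qR)$. The expected profit is therefore governed by the curve $z\mapsto\mathbb E\ln(1+zq)$, which the mean of q does not determine. In particular, the quality regret of [1, Theorem 5.4], which compares means, does not control lost utility (see Section 6).

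A sharp answer meets three difficulties. First, the current task may itself reveal information about a worker, so the cost of storing a curve is not automatically a lower bound. Second, a learner with optimal memory has no room for two copies of its record. Third, when the task distribution is known, the accuracy needed at a point of the curve depends on the curve itself.

Our contributions are as follows. They hold for fixed m, bounded parameters and i.i.d. slots, with memory counted between slots.

- We prove that every M-bit scheduler has utility gap at least $M^{-O(1)}e^{-\Lambda}$ on some instance. With $O(\ln T)$ bits, the worst-case regret is therefore $T^{1-o(1)}$.
- We match this bound with a scheduler that respects every budget on every sample path. It gives the exact leading constant of the memory needed for each regret exponent in $[1/2,1)$.
- We show that, for unit-capacity workers with identical tasks in each slot and slack budgets, knowing the task distribution divides the worst-case memory needed for a given gap by asymptotically exactly three. For uniform task parameters the factor is four.

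Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the algorithms and Section 5 proves the bounds. Section 6 contains numerical examples, and Section 7 concludes.

## 2 Related Works

### 2.1 Scheduling and Learning with Limited Memory

Our model is that of [1]. Our control rule is Neely's drift-plus-penalty method [2], combined with optimism [3]. Rewards that are known functions of a context and a random arm state also appear in [4].

For ordinary bandits, Liau et al. [5] obtain near-optimal regret with a constant number of words. We borrow their idea of refining one estimate at a time. Recent space lower bounds for ordinary bandits impose a further limit on the number of batches [6]. Our bounds allow full adaptivity and hold even for one worker.

### 2.2 Summaries of Distributions and Functions

Gopalan et al. [7] relate the number of statistics sufficient for a family of losses to its approximate rank. They count real-valued expectations, whereas we count the bits of an arbitrary state.

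The squared-logarithmic entropy of analytic functions, with its condenser constant, is classical [8, 9], and we do not claim it as new. Gao et al. [10] study the entropy of Laplace transforms of probability measures. Our estimates rest on the bounds for Zolotarev numbers and Cauchy matrices in [11].

Our bisection argument is related to the one-way communication bound for comparing integers [12]. The contrast between dependent and independent inputs in one-way communication appears in [13]. The upper bound for known distributions uses ε-nets [14], the idea of sample compression [15], and maximum-volume bases [16].

### 2.3 Comparison Analysis

Table 1 lists the closest results. We know of no earlier memory lower bound for this model, and of no earlier form of the factor-three law.

*Table 1. Comparison with the closest work*

| Work | Object | Result |
|---|---|---|
| [1] | Constrained worker scheduling | Regret bound for mean quality |
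| [5] | Ordinary bandits | A constant number of words suffices |
| [7] | Families of losses | Number of sufficient statistics |
| [8, 9] | Analytic functions | Entropy in the uniform norm |
| This article | Constrained worker scheduling | Matching memory bounds for utility |

## 3 System Model and Problem Formulation

### 3.1 System Model

There are m workers. In each slot a finite list of tasks arrives, drawn independently from a *task law* P. Task j has parameters $(\alpha_j,\beta_j,r_j)$. The platform buys $R_{ij}$ units from worker i for task j.

Worker i then draws a quality $q_i^t\in[0,1]$ from an unknown law $D_i$, independently of everything else. The quality is observed if the worker was used. The utility of the slot is

$$U_t=\sum_{i,j}\big(\alpha_j\ln(1+\beta_jq_i^tR_{ij})-\tau R_{ij}\big).$$

The *profit curve* of a law D is $f_D(z)=\mathbb E_{q\sim D}\ln(1+zq)$. We write $f_i=f_{D_i}$.

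### 3.2 Constraints of Our Problem

**Allocation constraints.** Each task has at most one worker, and $R_{ij}$ is either 0 or at least $r_j$. The load $y_i=\sum_jR_{ij}$ is at most the cap $b_i$.

**Long-term constraints.** Let $y_0=\sum_{i\ge1}y_i$. For $i=0,\dots,m$, the long-run expected average of $y_i$ is at most $\overline B_i$. Here $\tau\overline B_0$ is the platform's budget.

**Memory constraint.** An *M-bit scheduler* carries one of $2^M$ states from each slot to the next. Its allocation is any measurable function of the state, the current tasks, the time, and an independent random seed. Its next state may also depend on the observed qualities. It may be designed for the given caps and budgets. Our algorithms use neither the time nor the seed.

**Parameter ranges.** Fix $m$, $b\ge1$, $\tau>0$, $0<z_-<z_+$, and $\alpha_{\max}\ge2\tau/\ln(1+z_-)$. An instance must satisfy

$$r_j\ge1,\qquad 0<\alpha_j\le\alpha_{\max},\qquad b_i\le b,\qquad 0\le\overline B_i\le mb,$$

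and $\beta_jR_{ij}\in[z_-,z_+]$ for every feasible positive $R_{ij}$. The constants $C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed parameters. We take M sufficiently large and ε sufficiently small, and write $L=\ln(1/\varepsilon)$.

### 3.3 Problem Definition

Let $U^*$ be the supremum of the expected one-slot utility over randomized rules that know all the laws and satisfy $\mathbb Ey_i\le\overline B_i$. This is the optimal long-term utility [2, Theorem 4.5]. The *regret* is $\mathrm{Reg}(T)=TU^*-\sum_{t\le T}\mathbb EU_t$. The *gap* is $\limsup_T\mathrm{Reg}(T)/T$.

Put $F=\ln(1+z_+)$ and $J=[\frac12\ln(1+z_-),F]$. A *hiring instance* has $b_i=\overline B_i=1$ for $i\ge1$ and $\overline B_0=m$. Each slot brings $m+1$ copies of one task $(\tau/\theta,z,1)$, where $(z,\theta)\in[z_-,z_+]\times J$ is random.

In a hiring instance the budgets never bind, and hiring worker i has expected utility $\tau(f_i(z)-\theta)/\theta$. A wrong decision therefore loses $|f_i(z)-\theta|$ up to constant factors. We call this quantity the *margin*.

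**Problem 1.** *Determine the best worst-case gap of an M-bit scheduler in the following settings.*

- $\Delta(M)$: *all instances, with P unknown.*
- $\Delta_{\rm hire}(M)$: *hiring instances, with P unknown.*
- $\Delta_{\rm known}(M)$: *hiring instances, where the worst P is chosen first and the scheduler is designed for it.*
- $\Delta_{\rm unif}(M)$: *hiring instances in which $\beta=z$ and $\alpha=\tau/\theta$ are independent and uniform on their ranges.*

The quality laws are unknown in all four settings. To state the answers, let $\mathbf K(x)=\int_0^1((1-s^2)(1-x^2s^2))^{-1/2}ds$ and define

$$\kappa=\sqrt{\frac{1+z_-}{1+z_+}},\qquad a=\frac{\pi\,\mathbf K(\kappa)}{\mathbf K(\sqrt{1-\kappa^2})},\qquad \Lambda=\sqrt{\frac{2aM\ln2}{m}}.$$

## 4 Online Worker Scheduling Framework

### 4.1 Overview

We first expand the profit curves in a rapidly decaying basis (Section 4.2). We then learn the coefficients one at a time (Section 4.3) and use them for scheduling (Section 4.4).

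### 4.2 Problem Transformation

For disjoint real intervals $E,E'$, the Zolotarev number $Z_j$ is the infimum of $\sup_E|r|/\inf_{E'}|r|$ over rational functions r of degree at most j. Let $\mu(x)=\frac\pi2\mathbf K(\sqrt{1-x^2})/\mathbf K(x)$. We use two facts from [11, Theorem 2.1, Equation (3.1), Corollary 3.2 and Section 4.2].

- We have $e^{-\nu j}\le Z_j\le4e^{-\nu j}$. For $[p_1,p_2]$ and $[p_3,p_4]$ with $p_2<p_3$, the rate is $\nu=\pi^2/(2\mu(\chi^{-1/2}))$, where $\chi=\frac{(p_3-p_1)(p_4-p_2)}{(p_3-p_2)(p_4-p_1)}$. For the pair $\pm[p,p']$ this equals $\pi^2/\mu(p/p')$.
- If $x_i\in E$ and $x'_l\in E'$, the singular values of the matrix $[1/(x_i-x'_l)]$ satisfy $\sigma_{j+1}\le Z_j\sigma_1$.

We also use Cauchy's formula for positive denominators:

$$\det\Big[\frac1{w_i+s_j}\Big]=\frac{\prod_{i<j}(w_j-w_i)(s_j-s_i)}{\prod_{i,j}(w_i+s_j)}.\tag{1}$$

Write $\xi=\sqrt{1+z}$. The *energy* of a finite set $S\subset[z_-,z_+]$ is the sum over its unordered pairs

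$$I(S)=\sum_{\{z,z'\}\subset S}\ln\frac{\xi+\xi'}{|\xi-\xi'|}.$$

**Lemma 4.1.** *Let $k\ge1$.*

*(a) Every k-point set has $I(S)\ge ak^2/2-Ck\ln(2k)$.*

*(b) There are $w_1,\dots,w_k\in[1/z_+,1/z_-]$ and $s_1,\dots,s_k\in[0,1]$ for which (1) has absolute value at least $\exp(-ak^2/2-Ck)$.*

*Proof.* (a) By (1), $\det[1/(\xi_i+\xi_j)]=e^{-2I(S)}\prod_i(2\xi_i)^{-1}$. The intervals $\pm[\sqrt{1+z_-},\sqrt{1+z_+}]$ have $\nu=2a$, so $\sigma_{j+1}\le Cke^{-2aj}$. Multiplying the singular values gives the claim.

(b) Suppose that j pairs have been chosen, and let $r(x)=\prod_{i\le j}(x-w_i)/(x+s_i)$. Adding a pair $(w,s)$ multiplies the absolute determinant by $|r(w)/r(-s)|/(w+s)$. The intervals $[-1,0]$ and $[1/z_+,1/z_-]$ have $\chi=\kappa^{-2}$, so $\nu=a$. Hence some pair gives a factor of at least $e^{-aj}/(1+1/z_-)$. Choose such a pair at every step. □

Set $\zeta=(\xi-1)/(\xi+1)$, so that $z=4\zeta/(1-\zeta)^2$. The variable ζ ranges over a compact interval $E\subset(0,1)$. We regard functions of ζ also as functions of z. With $\cos\varphi=1-2q$,

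$$\ln(1+zq)=\ln\frac{1-2\zeta\cos\varphi+\zeta^2}{(1-\zeta)^2}=\sum_{n\ge1}\frac{2(1-\cos n\varphi)}{n}\zeta^n.\tag{2}$$

Let $H^2$ be the Hardy space of power series with square-summable real coefficients. The function (2) has norm at most $4\pi/\sqrt6<6$, and hence so does every $f_D$. Evaluation at $\zeta\in E$ is the inner product with the kernel $k_\zeta(x)=1/(1-\zeta x)$. Its norm is at most $C_0=\max_E(1-\zeta^2)^{-1/2}$.

Choose Leja points $x_1,x_2,\dots\in E$ as follows. Let $\Phi_j(\zeta)=\prod_{i\le j}\frac{\zeta-x_i}{1-x_i\zeta}$, let $x_j$ maximize $|\Phi_{j-1}|$ on E, and call the maximum $d_j$. Then $1=d_1\ge d_2\ge\cdots$. The Takenaka–Malmquist functions

$$e_j(\zeta)=\frac{\sqrt{1-x_j^2}}{1-x_j\zeta}\,\Phi_{j-1}(\zeta)$$

are orthonormal, and the orthogonal complement of the first K is $\Phi_KH^2$ [17]. The component of $k_\zeta$ in that complement has norm $|\Phi_K(\zeta)|\,\|k_\zeta\|\le C_0d_{K+1}$.

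Let $\psi_j(q)$ be the inner product of (2) with $e_j$, and put $c_j(D)=\mathbb E_D\psi_j(q)$. Then $|\psi_j|\le6$ and $\sum_jc_j(D)^2\le36$. On E we have

$$|e_j|\le C_0d_j,\qquad\Big|f_D-\sum_{j\le K}c_j(D)e_j\Big|\le6C_0d_{K+1}.\tag{3}$$

**Lemma 4.2.** *Let $K=K(\varepsilon)$ be the least integer with $d_{K+1}\le\varepsilon$, and let $\eta_j=\varepsilon/(Kd_j)$. Then $K=O(L)$. The number of vectors in $[-6,6]^K$ whose jth entry is a multiple of $\eta_j$ for every j is at most*

$$\exp\big(L^2/(2a)+O(L\ln L)\big).\tag{4}$$

*A bound of the same form holds for the number of uniform-norm balls of radius ε needed to cover all profit curves on $[z_-,z_+]$.*

*Proof.* We have $|\zeta-\zeta'|/(1-\zeta\zeta')=|\xi-\xi'|/(\xi+\xi')$. Thus $-\sum_{j\le k}\ln d_j$ is the energy of the first k Leja points. By Lemma 4.1(a),

$$\sum_{j\le k}\ln(d_j/\varepsilon)\le kL-ak^2/2+Ck\ln(2k).$$

The left side is positive whenever $d_k>\varepsilon$, so $K=O(L)$. Entry j has at most $13Kd_j/\varepsilon$ values, and $KL-aK^2/2\le L^2/(2a)$. This proves (4).

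By (3), rounding each coefficient toward zero to a multiple of $\eta_j$ approximates $f_D$ within $7C_0\varepsilon$. Rescaling ε gives the cover. □

### 4.3 Worker Quality Learning

Let $\varepsilon=2^{-\ell^*}$ for an integer $\ell^*$, and let $K=K(\varepsilon)$. Each worker has K registers, and register j holds a multiple of $\eta_j$ in $[-6,6]$. Learning proceeds in levels $\ell=1,\dots,\ell^*$ and then stops. Level ℓ performs the following steps for $j=1,\dots,K$ in turn.

1. Use the worker's next $n_\ell=\lceil C4^\ell K^2L\rceil$ observed qualities, where C is a large constant.
2. Accumulate the values $\psi_j(q)$, each rounded toward zero to a multiple of $\eta_j$.
3. Overwrite register j with their average $\hat c_j$, rounded in the same way.

Only one accumulator per worker is in use at any time. Let $\ell_i$ be the number of levels that worker i has completed. If $\ell_i=0$, put $\bar f_i=F$. Otherwise let $\bar f_i$ be $\sum_j\hat c_je_j+9C_02^{-\ell_i}$, clipped to $[0,F]$.

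### 4.4 Algorithm Design

Given the current tasks, let $U(R)=\sum_{R_{ij}>0}\alpha_jf_i(\beta_jR_{ij})-\tau y_0$. Define $\overline U(R)$ in the same way with $\bar f_i$ in place of $f_i$. Like Algorithm 1 of [1], the following algorithm solves each one-slot problem exactly.

> **ALGORITHM 1: Scheduling with in-place learning**
> 1. Set $V=1/\varepsilon$. Round $V\alpha_{\max}F+mb$ up to a multiple of ε and call it $Q^*$. Set $Q_0=\dots=Q_m=Q^*$.
> 2. In each slot, choose a feasible R that maximizes $V\overline U(R)-\sum_{i=0}^mQ_iy_i(R)$.
> 3. Replace each $Q_i$ by $\max\{Q_i+y_i-\overline B_i,0\}$, rounded up to a multiple of ε.
> 4. Pass the observed qualities to the learners of Section 4.3, and go to the next slot.

For hiring instances with a known task law we use a second algorithm. A function g defines the rule "hire if $g(z)>\theta$". The algorithm receives a list of N such functions and treats each worker separately.

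> **ALGORITHM 2: Selection from a list**
> 1. Run each rule for $\lceil C\varepsilon^{-2}\ln(N/\varepsilon)\rceil$ slots. Average the realized utilities after rounding them to multiples of ε. Remember only the largest average A.
> 2. Test the rules again in the same way. Keep forever the first whose average is at least $A-4\varepsilon$, or the last rule if none qualifies.

## 5 Performance Analysis

We first prove the lower bounds and then show that the two algorithms attain them.

### 5.1 Lower Bound Analysis

The first lemma constructs quality laws whose curves are hard to describe.

**Lemma 5.1.** *For $k\ge2$ there are intervals $N_1,\dots,N_k\subset[z_-,z_+]$, with disjoint interiors and lengths $\Omega(k^{-2})$, and a prior on quality laws with the following properties. Every curve in its support takes values in J. For all $z_j\in N_j$, the vector $(f_D(z_j))_{j\le k}$ has density at most $\exp(ak^2/2+Ck\ln k)$.*

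*Proof.* Sort the two lists of Lemma 4.1(b). For a sorted list $p_1,\dots,p_k$ in $[p_-,p_+]$, replace $p_j$ by the interval

$$\Big\{\Big(1-\frac1k\Big)p_j+\frac1k\Big(p_-+\frac xk(p_+-p_-)\Big):\ j-1\le x\le j\Big\}.$$

This gives intervals $W_j$ for the w's and $S_j$ for the s's. They are in increasing order, have disjoint interiors, and have length $\Omega(k^{-2})$.

Choose any one point from each interval. Each difference in (1) is at least $1-1/k$ times its old value, and each denominator changes by a factor $1+O(1/k)$. There are $O(k^2)$ factors. So the determinant is positive and at least $\exp(-ak^2/2-O(k))$.

Let $N_j=\{1/w:w\in W_j\}$. Let $q_j$ be the right endpoint of $S_j$, and put $q_0=0$. Draw $\pi_1,\dots,\pi_k$ independently and uniformly from $[0,1/(2k)]$. Give D mass $1/2$ at 1, mass $\pi_j$ at $q_j$, and the remaining mass at 0. Then $f_D$ takes values in J.

The vector $(f_D(z_i))_i$ is an affine function of $(\pi_j)_j$ with matrix

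$$A_{ij}=\ln(1+z_iq_j)=\int_0^{q_j}\frac{ds}{1/z_i+s}.$$

Subtracting consecutive columns expresses $\det A$ as the integral of (1) over $\prod_j[q_{j-1},q_j]$. The integrand is nonnegative, and the domain contains $\prod_jS_j$. Hence $\det A\ge k^{-2k}\exp(-ak^2/2-O(k))$. The density is at most $(2k)^k/\det A$. □

**Lemma 5.2.** *Let $u\in\{0,\Lambda/\sqrt3\}$, $v=\sqrt{\Lambda^2+u^2}$, $k=\lceil v/a\rceil$, and $\eta=e^{-v}\Lambda^{-C_1}$ for a large constant $C_1$. There is a prior on $(D_1,\dots,D_m)$, with all curves taking values in J, that has the following property. For any $z_j\in N_j$ and any $2^M$ fixed points of $\mathbb R^{mk}$, with probability at least $1/2$ the array $Y=(f_i(z_j))_{i,j}$ has sup-distance at least η from all these points. If $u>0$, all curves also lie within $e^{-u}$ of one fixed function $g_0$.*

*Proof.* For $u=0$, draw the workers independently from the prior of Lemma 5.1. For $u>0$, first condition that prior on the most probable ball of the $e^{-u}$-cover in Lemma 4.2. This multiplies the density bound by at most $\exp(u^2/(2a)+O(\Lambda\ln\Lambda))$.

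Recall that $M\ln2=m\Lambda^2/(2a)$. By the union bound, the probability of being within η of one of the points is at most $e^{mx}$, where

$$x=\frac{\Lambda^2+u^2}{2a}+\frac{ak^2}2+k\ln(2\eta)+O(\Lambda\ln\Lambda)=\frac{(ak-v)^2}{2a}-C_1k\ln\Lambda+O(\Lambda\ln\Lambda).$$

Since $|ak-v|\le a$ and $k\ge\Lambda/a$, we have $x\le-1$ for large $C_1$. □

**Theorem 5.3.** *The gaps satisfy*

$$\Delta_{\rm hire}(M)\ge M^{-C}e^{-\Lambda},\qquad\Delta_{\rm known}(M)\ge M^{-C}e^{-\sqrt3\Lambda},\qquad\Delta_{\rm unif}(M)\ge M^{-C}e^{-2\Lambda}.$$

*The same bounds hold for the worst-case value of $\mathrm{Reg}(T)/T$ at every T.*

*Proof.* Fix a slot and the seed. Each of the $2^M$ states then defines a deterministic hiring rule for each worker. Given the instance, the current task is independent of the state and the seed. The expected loss is thus at least the loss of the best state.

In each setting we decode every state into a point $\hat Y\in\mathbb R^{mk}$ without using the quality laws. We then show that the state has a large loss if $\|\hat Y-Y\|_\infty\ge\eta$. By Lemma 5.2, this condition holds for all states together with probability at least $1/2$.

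*Unknown law.* Take $u=0$ and fix nodes $z_j\in N_j$. Put $h_l=|J|2^{-l}$, and let $n=O(\Lambda)$ be the least integer with $h_n\le\eta/2$. For $y\in J$, let $\Theta(y)$ consist, for each $1\le l\le n$, of the points of $J\cap(\min J+h_l\mathbb Z)$ within $2h_l$ of y. Let P be uniform on the pairs $(z_j,\theta)$ with $\theta\in\Theta(Y_{ij})$ for some i. There are at most $5mkn$ such pairs.

To decode entry $(i,j)$, bisect J a total of n times. Keep the upper half exactly when the state hires worker i at $z_j$ with the midpoint as threshold. Let $\hat Y_{ij}$ be the midpoint of the last interval.

Suppose that the decisions for worker i at $z_j$ are correct at all thresholds in $\Theta(Y_{ij})$ with margin at least $h_n$. We claim that the current interval stays at distance less than $h_n$ from $Y_{ij}$. At step l its midpoint is within $h_l+h_n\le2h_l$ of $Y_{ij}$, so it belongs to $\Theta(Y_{ij})$. If the margin is below $h_n$, either half preserves the claim. Otherwise the decision is correct and the nearer half is kept. It follows that $|\hat Y_{ij}-Y_{ij}|<\eta$.

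A state with decoding error at least η therefore errs on a task in the support of P with margin at least $h_n>\eta/4$. Its loss is $\Omega(\eta/(kn))\ge M^{-C}e^{-\Lambda}$.

*Known law.* Take $u=\Lambda/\sqrt3$, so that $v=2\Lambda/\sqrt3$, and fix nodes $z_j\in N_j$. The law P picks j uniformly and then picks θ uniformly from the window

$$J_j=J\cap[g_0(z_j)-e^{-u},\,g_0(z_j)+e^{-u}].$$

This law does not depend on the quality laws that are drawn. Let $\hat Y_{ij}$ be $\min J_j$ plus the measure of the thresholds in $J_j$ at which the state hires worker i. The correct rule would give $Y_{ij}$.

If $|\hat Y_{ij}-Y_{ij}|\ge\eta$, the wrongly decided thresholds have measure at least η. The integral of $|\theta-Y_{ij}|$ over any such set is at least $\eta^2/4$. The loss is therefore $\Omega(e^u\eta^2/k)$, and $2v-u=\sqrt3\Lambda$.

*Uniform law.* Take $u=0$ and use the preceding decoder with the window J. For a state σ, let $H_\sigma(z)$ be the integral of the margin over the wrongly decided thresholds at z, summed over the workers. The density of $(z,\theta)$ is bounded below. So the loss of σ is at least $\Omega(k^{-2})$ times the average of $\sum_jH_\sigma(z_j)$ over node vectors in $\prod_jN_j$.

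For each node vector, Lemma 5.2 gives $\min_\sigma\sum_jH_\sigma(z_j)\ge\eta^2/4$ with probability at least $1/2$. The expected loss of the best state is thus $\Omega(\eta^2/k^2)$.

In all three settings the prior is independent of the slot and the seed. Averaging over these proves the statement for every T. Since the losses are bounded, the reverse Fatou lemma gives the statement for the gap. □

### 5.2 Regret Analysis

**Theorem 5.4.** *Algorithm 1 uses $mL^2/(2a\ln2)+O(L\ln L)$ bits. On every instance and for every T, it satisfies $\sum_{t\le T}y_i(t)\le T\overline B_i$ for all i on every sample path, and*

$$\mathrm{Reg}(T)\le C(\varepsilon T+L^4/\varepsilon).$$

*Proof. Budgets.* A task contributes at most $\alpha_{\max}F$ to $\overline U$ and uses at least one unit. If $Q_i>V\alpha_{\max}F$, dropping any task counted in $y_i$ improves the objective, so $y_i=0$. By induction, $Q_i\le Q^*$ at all times. Summing the queue updates gives $\sum_{t\le T}(y_i(t)-\overline B_i)\le Q_i(T+1)-Q^*\le0$.

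*Memory.* The registers are counted by (4). There are $O(1)$ queues, counters and accumulators, each with $\varepsilon^{-O(1)}$ possible values.

*Learning.* Decisions precede the quality draws, so the successive observations of a worker are i.i.d. By Hoeffding's inequality and a union bound, there is an event $\mathcal G$ of probability at least $1-\varepsilon$ on which every unrounded block average at level ℓ is within $2^{-\ell}/K$ of its mean.

On $\mathcal G$, register j has error at most $2^{-\ell_i}/K+2\eta_j$ whenever $\ell_i\ge1$. This remains true while the next level overwrites the registers. By (3), the error of the estimated curve is at most $C_0(2^{-\ell_i}+8\varepsilon)\le9C_02^{-\ell_i}$. Hence

$$0\le\bar f_i-f_i\le C2^{-\ell_i},\tag{5}$$

which also holds for $\ell_i=0$.

Define $\omega_t=\mathbb I\{\mathcal G^c\}+\sum_{i\ge1:\,y_i(t)>0}2^{-\ell_i(t)}$. A worker is used in at most $Kn_{\ell+1}=O(4^\ell L^4)$ slots with $\ell_i=\ell<\ell^*$. Therefore $\sum_{t\le T}\mathbb E\omega_t\le C(\varepsilon T+L^4/\varepsilon)$.

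*Utility.* Let $\Psi(t)=\frac12\sum_iQ_i(t)^2$. Since $\varepsilon Q^*=O(1)$, rounding adds only a constant to the drift:

$$\Psi(t+1)-\Psi(t)\le\sum_iQ_i(t)\big(y_i(t)-\overline B_i\big)+C.$$

Apply any benchmark rule to the current tasks, and call its allocation $R_t^\circ$. By the choice of $R_t$, inequality (5), and the boundedness of U and $\overline U$,

$$V\big(U(R_t^\circ)-U(R_t)\big)\le\sum_iQ_i(t)\big(y_i(R_t^\circ)-y_i(t)\big)+CV\omega_t.$$

The allocation $R_t^\circ$ is independent of the queues and has $\mathbb Ey_i(R_t^\circ)\le\overline B_i$. Taking expectations, summing over t, and taking the supremum over benchmark rules gives

$$\mathrm{Reg}(T)\le\frac{\Psi(1)+CT}V+C\sum_{t\le T}\mathbb E\omega_t.$$

Finally, $\Psi(1)=O(V^2)$. □

### 5.3 Analysis with a Known Task Law

For a hiring law P, define the loss of using g in place of f as

$$\lambda_P(f,g)=\mathbb E_P\big[\,|f(z)-\theta|\;\mathbb I\{\text{the rules of }f\text{ and }g\text{ disagree at }(z,\theta)\}\big].$$

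**Lemma 5.5.** *Suppose that every profit curve f has a listed g with $\lambda_P(f,g)\le\varepsilon$. Then Algorithm 2 has gap $O(\varepsilon)$ on hiring instances with law P, and uses $m\log_2N+O(L+\ln\ln(3N))$ bits.*

*Proof.* For each worker, the algorithm stores one list index and $O(1)$ counters and totals. By Hoeffding's inequality, with probability at least $1-\varepsilon$ every average is within $2\varepsilon$ of its rule's expected utility. On this event, the best rule passes the second test if it is reached. Any rule that passes is within $8\varepsilon$ of the best. The testing period is finite and does not affect the gap. □

The next theorem shows that, for decisions under any fixed law, one third of the exponent in (4) suffices. The list consists of random curves that pass close to sampled tasks.

**Theorem 5.6.** *For every law P on $[z_-,z_+]\times J$, there is a list of at most $\exp(L^2/(6a)+O(L\ln L))$ functions such that every profit curve f has a listed g with $\lambda_P(f,g)\le CL\varepsilon$. The constants do not depend on P.*

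*Proof.* Here let $K=K(\varepsilon^2)=O(L)$. Put $e(z)=(e_1(z),\dots,e_K(z))$ and $g_c(z)=\langle c,e(z)\rangle$. Let $\mathcal N$ be a subset of the Euclidean ball of radius 6 in $\mathbb R^K$ that is within distance ε of every point of the ball and has size $e^{O(L^2)}$.

By (3), every profit curve is uniformly within $O(\varepsilon)$ of some $g_c$ with $c\in\mathcal N$. Also, $\lambda_P(f,g)$ is 1-Lipschitz in f in the uniform norm. It therefore suffices to treat these targets $g_c$.

*Step 1: Reduction to finitely many tasks.* Consider the $O(L)$ scales $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first that exceeds $6C_0+F$. For each scale, the sets

$$\{(z,\theta):\ |g_c(z)-\theta|\le\delta,\ |g_{c'}(z)-g_c(z)|>\delta/2\},\qquad c,c'\in\mathbb R^K,\tag{6}$$

are Boolean combinations of four half-spaces in $(e(z),\theta)$. Their VC dimension is $O(K)$.

The ε-net theorem [14] states that, in a family of VC dimension d, some $O((d/p)\ln(2d/p))$ points meet all members of measure greater than p. It gives a nonempty set $X_\delta$ of at most $CL^2\delta/\varepsilon$ tasks that meets every set (6) of P-measure greater than $\varepsilon/\delta$.

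Let $X(c)$ consist of the triples $x=(z,\theta,\delta)$ with $(z,\theta)\in X_\delta$ and $|g_c(z)-\theta|\le\delta$. For such a triple, put $v_x=e(z)/\delta$. Call $c'$ *good for c* if

$$|\langle c'-c,v_x\rangle|\le1/2\quad\text{for all }x\in X(c).$$

If $c'$ is good for c, the set (6) misses $X_\delta$ and so has measure at most $\varepsilon/\delta$. Every disagreement with margin in $(\delta/2,\delta]$ belongs to that set. Each scale thus contributes at most ε to the loss, as do the margins of at most $\varepsilon/2$. Hence $\lambda_P(g_c,g_{c'})\le CL\varepsilon$.

*Step 2: A random curve.* Choose n uniformly from $\{0,\dots,K\}$. Choose n triples independently, each by picking a uniform scale δ and a uniform point of $X_\delta$. Let $S'$ be the resulting set. Draw $c'$ uniformly from

$$\mathcal R(S')=\{c':\ \|c'\|\le7,\ |g_{c'}(z)-\theta|\le2\delta\text{ for all }(z,\theta,\delta)\in S'\},$$

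or take $c'=0$ if this region has volume zero. We will show that for every $c\in\mathcal N$,

$$p_c:=\Pr[c'\text{ is good for }c]\ge\exp\big(-L^2/(6a)-O(L\ln L)\big).\tag{7}$$

This suffices. By a union bound, $\lceil\ln(2|\mathcal N|)/\min_cp_c\rceil$ independent draws contain a good vector for every target with probability at least $1/2$.

*Step 3: A maximum-volume set.* Fix c. For $S\subset X(c)$, let $\mathrm{vol}(S)$ be the square root of the Gram determinant of $(v_x)_{x\in S}$, with $\mathrm{vol}(\emptyset)=1$. Choose S to maximize this quantity over subsets of all sizes. Its vectors are linearly independent, so its z-values are distinct and $k=|S|\le K$. Maximality has two consequences.

- Removing an element cannot increase the volume. So each $v_y$ with $y\in S$ is at distance at least 1 from the span of the others. The dual basis vectors of S, and those of every subset of S, therefore have norm at most 1.
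- Adding or exchanging an element cannot increase the volume. So every $v_x$ with $x\in X(c)$ equals $\sum_{y\in S}t_yv_y+v^\perp$, where $|t_y|\le1$, $\|v^\perp\|\le1$, and $v^\perp$ is orthogonal to the span of S.

Let $\mathcal H$ be the set of vectors h with $|\langle h,v_y\rangle|\le1/(4K)$ for all $y\in S$ whose orthogonal component lies in a fixed centered cube of side $1/(4K)$. Its volume is at least $(4K)^{-K}/\mathrm{vol}(S)$.

For $h\in\mathcal H$, the two consequences give $\|h\|\le1/2$ and $|\langle h,v_x\rangle|\le1/2$ for all $x\in X(c)$. Thus every point of $c+\mathcal H$ is good for c, and $c+\mathcal H\subset\mathcal R(S')$ for every $S'\subset S$.

Fix $S'\subset S$. Decompose $\mathbb R^K$ into the span of $S'$ and its orthogonal complement. This bounds the volume of $\mathcal R(S')$ by $4^{|S'|}14^{K-|S'|}/\mathrm{vol}(S')$. Step 2 selects $S'$ with probability at least $e^{-O(L\ln L)}\prod_{x\in S'}(\varepsilon/\delta_x)$, where $\delta_x$ is the scale of x. Consequently,

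$$\ln p_c\ge\ln\mathrm{vol}(S')-\ln\mathrm{vol}(S)+\sum_{x\in S'}\ln\frac{\varepsilon}{\delta_x}-O(L\ln L).\tag{8}$$

*Step 4: From volume to energy.* Let G be the Gram matrix of $(v_x)_{x\in S'}$. Its inverse is the Gram matrix of the dual basis and has trace at most K. Hence $G\succeq\mathrm{Id}/K$.

Let $\widetilde G$ be the Gram matrix of the full kernels $k_\zeta/\delta_x$ at the same points. Their components beyond $e_K$ have norm at most $C_0\varepsilon^2/\varepsilon\le1/K$. Therefore $G\preceq\widetilde G\preceq G+\mathrm{Id}/K\preceq2G$.

Cauchy's formula gives $\det[1/(1-\zeta_i\zeta_j)]=e^{-2I(S')}\prod_i(1-\zeta_i^2)^{-1}$, where the energy is that of the z-values of $S'$. Thus, for every $S'\subset S$ including S itself,

$$\ln\mathrm{vol}(S')=-I(S')-\sum_{x\in S'}\ln\delta_x+O(K).$$

Substituting into (8) yields

$$\ln p_c\ge I(S)-I(S')-L|S'|+\sum_{x\in S}\ln\delta_x-2\sum_{x\in S'}\ln\delta_x-O(L\ln L).\tag{9}$$

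*Step 5: Random halving.* Average (9) over a uniformly random subset $S'$ of S. Each point survives with probability $1/2$, so the terms in $\ln\delta_x$ cancel. Each pair survives with probability $1/4$, so $\mathbb EI(S')=I(S)/4$. By Lemma 4.1(a),

$$\ln p_c\ge\frac34I(S)-\frac{Lk}2-O(L\ln L)\ge\frac{3ak^2}8-\frac{Lk}2-O(L\ln L).$$

The quadratic has minimum $-L^2/(6a)$, attained at $k=2L/(3a)$. This proves (7). □

### 5.4 The Exact Trade-off

**Theorem 5.7.** *Under the assumptions of Section 3, as $M\to\infty$,*

$$\Delta(M),\ \Delta_{\rm hire}(M)=e^{-\Lambda+O(\ln M)},\qquad\Delta_{\rm known}(M)=e^{-\sqrt3\Lambda+O(\ln M)},\qquad\Delta_{\rm unif}(M)=e^{-2\Lambda+O(\ln M)}.$$

*Proof.* The lower bounds follow from Theorem 5.3 and $\Delta\ge\Delta_{\rm hire}$. For the upper bounds, let C be a large constant.

For Δ, apply Theorem 5.4 with $L=\Lambda-C\ln\Lambda+O(1)$. For $\Delta_{\rm known}$, apply Theorem 5.6 with $L=\sqrt3\Lambda-C\ln\Lambda$, and then Lemma 5.5.

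For $\Delta_{\rm unif}$, use the cover of Lemma 4.2 with $L=\Lambda-C\ln\Lambda$. If $|f-g|\le\varepsilon$ everywhere, every disagreement has margin at most ε. Since θ is independent of z and has bounded density, $\lambda_P(f,g)=O(\varepsilon^2)$. Apply Lemma 5.5 at this accuracy.

In each case the memory used is at most M. □

**Corollary 5.8.** *Fix $0<\gamma\le1/2$. With the task law unknown, the least memory that guarantees $\mathrm{Reg}(T)\le T^{1-\gamma}\ln^5T$ on all instances of Section 3 is*

$$\frac{m\gamma^2\ln^2T}{2a\ln2}+O(\ln T\ln\ln T)\quad\text{bits}.$$

*With $O(\ln T)$ bits, the worst-case regret is at least $Te^{-O(\sqrt{\ln T})}$.*

*Proof.* For sufficiency, apply Theorem 5.4 with a power of two $\varepsilon\in[T^{-\gamma}/2,T^{-\gamma}]$. For necessity, we may assume $M=O(\ln^2T)$. Theorem 5.3 then forces $\Lambda\ge\gamma\ln T-O(\ln\ln T)$. The last statement is Theorem 5.3 with $M=O(\ln T)$. □

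## 6 Numerical Examples

The following values are computed directly from the formulas.

**Failure of the mean.** Take a hiring task with $\tau=1$, $\alpha=0.6$ and $\beta=15$. A worker of constant quality $1/2$ yields utility $0.6\ln8.5-1\approx0.284$. A worker whose quality is 0 or 1 with equal probability yields $0.3\ln16-1\approx-0.168$. Their means agree, so a rule that sees only the exact mean makes the wrong decision for one of them.

**Size of the constant.** The simulation settings of [1] give $10\le\beta R\le1485$. For the class of instances with this range, $a\approx1.286$. The leading term of the memory needed for gap ε is then about $0.27\log_2^2(1/\varepsilon)$ bits per worker. On hiring instances the coefficient falls to 0.090 for a known task law and to 0.067 for the uniform law. These figures are asymptotic, and the lower-order terms matter at practical accuracies.

## 7 Conclusion

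For a fixed crowd with bounded parameters and i.i.d. slots, we determined the best utility gap of an M-bit scheduler up to factors polynomial in M. No refinement of [1] that keeps a constant number of $O(\ln T)$-bit words per worker can guarantee regret $T^{1-\gamma}$ for any fixed $\gamma>0$. Order $\ln T$ such words per worker suffice for regret $\sqrt T$ up to logarithmic factors.

The factors three and four are proved for the long-term gap on hiring instances. Algorithm 2 may need $e^{O(L^2)}$ slots to settle, and we make no claim about the running time of either algorithm. It remains open whether the factor three extends to general multi-task instances, and whether it can be attained with a learning period polynomial in $1/\varepsilon$.
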